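# Submodularity of the Bethe Free Energy by an Exchange Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bethe free energy of a binary pairwise model as a function of its unary marginals. Korč, Kolmogorov and Lampert proved that each edge term of this function inherits submodularity or supermodularity from the corresponding potential. The existing proofs find the sign of a mixed second derivative of an optimal value. We give a short proof in which two optimal solutions exchange probability mass. It uses only the chain rule and the concavity of the binary entropy. It treats both signs of the interaction, and the boundary of the domain, in a single argument.

## 1. Introduction

Let $(\mathcal V,\mathcal E)$ be an undirected graph whose nodes carry variables $x_i\in\{0,1\}$, and let $p(\boldsymbol x)\propto\exp\{-E(\boldsymbol x)\}$, where

$$E(\boldsymbol x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(x_i,x_j) \tag{1}$$

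has real-valued potentials. The Bethe approximation estimates the marginals $p(x_i=1)$ by a minimizer $\boldsymbol\alpha\in[0,1]^{\mathcal V}$ of a function

$$f(\boldsymbol\alpha)=\sum_{i\in\mathcal V}f_i(\alpha_i)+\sum_{(i,j)\in\mathcal E}f_{ij}(\alpha_i,\alpha_j), \tag{2}$$

which is in general not convex.

The main theorem of Korč et al. (2012, theorem 3) says that $f_{ij}$ is submodular whenever $\theta_{ij}$ is, and likewise for supermodularity. For attractive models, graph cuts therefore find the global minimum of (2) on any grid. This fact underlies the approximation schemes of Weller & Jebara (2013; 2014).

In this paper we reprove the theorem in full, without duality, differentiation or limits. The proof has two steps:

- We write $f_{ij}(a,b)$ as a minimum over step functions with integral $b$. Apart from a unary term, $a$ enters only as the upper limit of one integral.
- We move mass from one optimal step function to another until their integrals are swapped. The total entropy cannot decrease, and the energy changes with the required sign.

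Section 2 fixes notation and describes earlier proofs and related ideas. Section 3 states the theorem and compares the arguments, and section 4 concludes. Appendix A contains the whole proof.

## 2. Background

Sections 2.1 and 2.2 define the objects in the theorem. Section 2.3 reviews how it has been proved so far, and section 2.4 credits the technique that we use instead.

### 2.1. Edge terms of the Bethe free energy

Up to a constant, (1) equals $\sum_i\eta_ix_i+\sum_{(i,j)}\eta_{ij}x_ix_j$ for suitable $\eta_i$ and

$$\eta_{ij}=\theta_{ij}(0,0)-\theta_{ij}(0,1)-\theta_{ij}(1,0)+\theta_{ij}(1,1).$$

Put $h(z)=z\log z$, with $h(0)=0$, and $h_1(z)=h(z)+h(1-z)$. The function $h_1$ is convex on $[0,1]$. The unary terms in (2) are $f_i(a)=\eta_ia+(1-n_i)h_1(a)$, where $n_i$ is the degree of $i$. The edge terms result from minimizing out the pairwise marginals (Welling & Teh, 2001):

$$f_{ij}(a,b)=\min_{\mu}\Big\{\eta_{ij}\,\mu_{11}+\sum_{x,y\in\{0,1\}}h(\mu_{xy})\Big\}. \tag{3}$$

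Here $\mu$ ranges over the distributions on $\{0,1\}^2$ with $\mu_{10}+\mu_{11}=a$ and $\mu_{01}+\mu_{11}=b$.

**Closed form.** Let $\beta=e^{-\eta_{ij}}-1$ and $Q=1+\beta(a+b)$. Welling and Teh showed that the minimum in (3) is attained at

$$\mu_{11}=\frac{Q-\sqrt{Q^2-4\beta(1+\beta)ab}}{2\beta}, \tag{4}$$

read as $ab$ when $\beta=0$. Korč et al. state their theorem with (4) substituted into (3), and begin their proof from (3). We also begin from (3), and never use (4). For completeness, Appendix B verifies that the two descriptions agree.

### 2.2. Submodular and supermodular functions

A function $g$ on $D^2$, where $D\subseteq[0,1]$, is *submodular* if $g(\boldsymbol x\wedge\boldsymbol y)+g(\boldsymbol x\vee\boldsymbol y)\le g(\boldsymbol x)+g(\boldsymbol y)$ for all $\boldsymbol x,\boldsymbol y$, with minima and maxima taken coordinatewise. It is *supermodular* if the reverse inequality always holds.

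Comparable points give equality, so both notions can be expressed through

$$g(a,b)+g(a',b')\le g(a,b')+g(a',b). \tag{5}$$

Submodularity means that (5) holds whenever $b<b'$ and $a<a'$. Supermodularity means that it holds whenever $b<b'$ and $a>a'$. In particular, $\theta_{ij}$ is submodular exactly when $\eta_{ij}\le0$, and supermodular exactly when $\eta_{ij}\ge0$.

### 2.3. Proofs by differentiation

Korč et al. (2012) dualize (3) with three Lagrange multipliers and differentiate the optimality conditions. This expresses $\partial^2f_{ij}/\partial a\,\partial b$, on the open square, as an entry of the inverse of a $3\times3$ matrix. Cramer's rule and definiteness reduce its sign to that of $\mu_{01}\mu_{10}-\mu_{00}\mu_{11}$, which is read off from the exponential form of the minimizer.

Weller & Jebara (2013) take the same route and obtain the entire Hessian. They also spell out that the minimizer is strictly positive, how the derivative yields (5), and how continuity extends (5) to the boundary. Second derivatives of the Bethe free energy had been studied earlier for other purposes (Mooij & Kappen, 2005; Watanabe & Fukumizu, 2009). We know of no proof of the theorem that avoids them.

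### 2.4. Exchange arguments

Moving two solutions toward each other while preserving their sum is a known technique. It is the exchange property of discrete convex analysis (Murota, 2003). The version we use moves two points part of the way to their meet and join, so as to satisfy a linear constraint. It appears in the work of Quah (2007) on comparative statics. Léger & Sylvestre (2025) study exchange inequalities in function spaces and apply them to entropic optimal transport, of which (3) is a small instance.

We use no theorem from these works. Our contribution is to rewrite (3) so that this move applies.

## 3. Submodularity by Exchange

We now state the result.

**Theorem 1** (Korč et al., 2012). *The function $f_{ij}$ is submodular on $[0,1]^2$ if $\theta_{ij}$ is submodular on $\{0,1\}^2$. It is supermodular on $[0,1]^2$ if $\theta_{ij}$ is supermodular on $\{0,1\}^2$.*

We prove this in Appendix A. To see where the proof comes from, draw $t$ uniformly from $[0,1)$. Set $x_i=1$ when $t<a$, and set $x_j=1$ with probability $u(t)$. Then the marginal of $x_j$ is $\int_0^1u$ and the expected energy is $\eta_{ij}\int_0^au$. Solutions for different values of $a$ now live on the same interval, so mass can be passed between them point by point.

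**Comparison.** The proofs of section 2.3 need four ingredients:

1. strict positivity of the minimizer, and its differentiable dependence on $(a,b)$;
2. a formula for the mixed derivative;
3. the optimality conditions, to decide the sign of that formula;
4. a passage from derivatives on the open square to (5) on the closed square.

One can shorten the second item by eliminating the constraints and differentiating implicitly in $\mu_{11}$, but the others remain. The exchange argument needs none of the four. It consists of one rewriting of the entropy and two applications of the convexity of $h_1$, and it uses nothing about the minimizers except that they exist.

**Remark 1** The earlier computations also give the value of the mixed derivative. This is not part of theorem 1, and our argument does not recover it.

## 4. Conclusions and future work

We showed that the link between the Bethe free energy and submodularity follows from the concavity of entropy by a single exchange of mass. The logarithm matters only in the chain rule: the exchange step is valid with any convex function in place of $h_1$. That step does rely on the conditional law of $x_j$ being described by one number. It would be useful to know which potentials with more labels, or more variables, admit a similar argument.

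## Appendix A: Proof of theorem 1

Write $\eta=\eta_{ij}$. By section 2.2, both halves of the theorem are cases of the next statement.

**Lemma 2.** *Let $a,a',b,b'\in[0,1]$ satisfy $b<b'$ and $\eta\,(a'-a)\le0$. Then*

$$f_{ij}(a,b)+f_{ij}(a',b')\le f_{ij}(a,b')+f_{ij}(a',b).$$

*Proof.* **Rewriting.** For a step function $u:[0,1)\to[0,1]$ define

$$J_a(u)=h_1(a)+\int_0^1h_1(u)+\eta\int_0^au .$$

We claim that for all $a,b\in[0,1]$,

$$f_{ij}(a,b)=\min\Big\{J_a(u)\;:\;\int_0^1u=b\Big\}. \tag{6}$$

The distributions with first marginal $a$ are exactly

$$(\mu_{11},\mu_{10},\mu_{01},\mu_{00})=\big(ar,\;a(1-r),\;(1-a)s,\;(1-a)(1-s)\big),\qquad r,s\in[0,1].$$

Let $u$ equal $r$ on $[0,a)$ and $s$ on $[a,1)$. The second marginal of $\mu$ is $\int_0^1u$. By the chain rule $h(cz)+h(c(1-z))=h(c)+c\,h_1(z)$, the objective in (3) equals $J_a(u)$. This gives (6) for functions of this two-piece form.

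Any other $u$ can be replaced by its average on each of the two intervals, ignoring an empty one. This preserves $\int_0^1u$ and $\int_0^au$, and by Jensen's inequality it does not increase $\int_0^1h_1(u)$. So (6) holds.

**Exchange.** Let $u$ attain the minimum in (6) for $(a,b')$, and let $v$ attain it for $(a',b)$. Write $z^+=\max\{z,0\}$. Since $\int_0^1(u-v)^+\ge b'-b>0$, we can choose $\lambda\in(0,1]$ so that

$$d=\lambda\,(u-v)^+\qquad\text{satisfies}\qquad\int_0^1d=b'-b .$$

Then $u-d$ has integral $b$, and $v+d$ has integral $b'$. At every point these two functions lie between $u$ and $v$ and have sum $u+v$. Hence they take values in $[0,1]$, and by convexity

$$h_1(u-d)+h_1(v+d)\le h_1(u)+h_1(v).$$

Using them in (6), we obtain

$$\begin{aligned}
f_{ij}(a,b)+f_{ij}(a',b')&\le J_a(u-d)+J_{a'}(v+d)\\
&\le J_a(u)+J_{a'}(v)+\eta\Big(\int_0^{a'}d-\int_0^{a}d\Big).
\end{aligned}$$

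The first two terms of the last line equal $f_{ij}(a,b')$ and $f_{ij}(a',b)$. The third is at most $0$, because $d\ge0$ and $\eta\,(a'-a)\le0$. □

## Appendix B: Verification of formula (4)

This formula is due to Welling & Teh (2001) and plays no role in Appendix A.

A feasible $\mu$ in (3) is determined by $\xi=\mu_{11}$, which ranges over $I=[\max\{0,a+b-1\},\min\{a,b\}]$. Let

$$P(\xi)=\mu_{00}\mu_{11}-e^{-\eta_{ij}}\mu_{01}\mu_{10}=-\beta\xi^2+Q\xi-(1+\beta)ab .$$

At the left end of $I$ we have $\mu_{00}\mu_{11}=0$, so $P\le0$. At the right end $\mu_{01}\mu_{10}=0$, so $P\ge0$. Since $\beta>-1$, throughout $I$ we have

$$P'(\xi)=Q-2\beta\xi=1+\beta(\mu_{01}+\mu_{10})>0 .$$

Thus $P$ has exactly one root in $I$, and the condition $Q-2\beta\xi>0$ identifies it as (4). In the interior of $I$, the objective in (3) has derivative $\eta_{ij}+\log\frac{\mu_{00}\mu_{11}}{\mu_{01}\mu_{10}}$, which has the sign of $P$. The root is therefore the minimizer. □
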